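\documentclass[letterpaper,11pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}

\begin{document}

\title{\LARGE \bf NETWORK-INDEPENDENT SYNCHRONIZATION OF SAMPLED HETEROGENEOUS AGENTS AND THE COST OF SWITCHING NEIGHBORS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader-follower synchronization of sampled nonlinear heterogeneous agents with unknown matched dynamics and bounded inputs. Only the leader has access to the policy, which may vary in time. A follower sees the states and actions of its neighbors with error at most $\delta$ and receives nothing else. We ask for the smallest ultimate error that can be guaranteed independently of the network. We assume a known convex class of dynamics with invertible input gains, a known $\delta$, sufficient actuator authority, unlabeled links, and actions that propagate within one sampling period. If a spanning tree persists, the optimal error is of order $\delta$, and our bounds on the transient and on the inputs do not depend on the size or the cycles of the graph. If a spanning tree persists only over each window of $T$ periods, the answer changes. For Lipschitz uncertainty, a controllable reference model of order $n$, and any fixed $T\ge2$, the optimal error is of exact order $\sqrt\delta\,(\log(1/\delta))^{-1/(2n)}$. For a nondegenerate linear parameterization with $d$ regressors, it is of order $\delta^{1-d/(T+O(1))}$. The lower bounds hold for all deterministic protocols.
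\end{abstract}

\section{Introduction}

A policy trained in simulation meets different dynamics when it is deployed. For a single plant, an adaptive inner loop can close this \textit{reality gap} by making the plant follow the simulator~\cite{annaswamy}. Arevalo-Castiblanco, Mojica-Nava and Uribe~\cite{source} carry this design to networks. A leader runs the policy on the reference model, and each follower adapts to the states and actions of its neighbors. Their motivation is that the gaps of many agents may accumulate. Their analysis is asymptotic and concerns a fixed acyclic graph with exact observations. They leave cyclic and time-varying graphs open.

Adaptation to the inputs of neighbors was developed by Baldi and Frasca~\cite{baldi} and extended to fixed cyclic graphs in~\cite{cyclic}. These designs adapt gains edge by edge, so estimation errors multiply along paths. Switching graphs have been handled with distributed observers~\cite{liu,huang}, which exchange additional variables and use a model of the leader's signal. Error growth along a chain is a classical concern~\cite{seiler}, and sharing inputs can prevent it when the dynamics are known~\cite{sabau}. Scalable practical synchronization of linear agents is studied in~\cite{stoorvogel,ardelean}. We know of no adaptive protocol that uses only states and actions and whose transient, input size and noise sensitivity are all independent of the network. We also know of no lower bound for this information pattern.

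\textit{This paper quantifies how accurately an arbitrarily large network of unknown agents can follow a policy by watching states and actions.} Let $E_T(\delta)$ be the best ultimate error that can be guaranteed on all networks when noise is bounded by $\delta$ and every $T$ consecutive graphs share a spanning tree rooted at the leader. We work with sampled agents whose matched uncertainty lies in a known convex class with invertible input gains. Links are unlabeled, actions propagate within a period, and actuator limits exceed a level that does not depend on the network. The main contributions are as follows:
\begin{itemize}
\item When a spanning tree persists, we prove $E_\infty(\delta)\asymp\delta$. Each agent satisfies the transient and input bounds of a single agent with direct access to the policy. No excitation is required, and synchronization is asymptotically exact when $\delta=0$.
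\item For unstructured Lipschitz uncertainty and a controllable reference model, we prove
\[
E_T(\delta)\asymp\delta+\sqrt\delta\,\big[T\log(2+\delta^{-1}T^{-1/n})\big]^{-1/(2n)}
\]
uniformly in $T\ge2$ and $\delta\le1/2$. Switching at any fixed rate, however slow, therefore costs essentially a square root.
\item For $d$ regressors that can be excited and vanish at the origin, and a parameter set with nonempty interior, we prove that the noise exponent is $1-d/(T+O(1))$.
\item In the switching protocol, the guarantee for an agent holds even if the agents between it and the leader saturate or diverge.
\end{itemize}

Two constructions give the upper bounds. The first is an adaptive law that a neighbor can reproduce from noisy data, uniformly in time. It uses the functional Steiner point of Sellke~\cite{sellke}. Steiner points were used for adaptive control in~\cite{ho}, and our determinant argument is the one behind barycentric spanners~\cite{awerbuch}. The second construction places information in the low-order digits of an action. Signaling through actions goes back to~\cite{witsenhausen,mitter}, and the lattice and modular codes are standard~\cite{chen,zamir}. To reach the optimal order, we let the same digits carry both the current target and the sender's model. This is possible because past targets are known to the receiver, a use of side information in the spirit of~\cite{birk}.

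Section~\ref{problem} formulates the problem. Section~\ref{single} gives the adaptive law for one agent, and Section~\ref{fixed} applies it to followers. Section~\ref{switching} treats switching graphs and saturation. Section~\ref{lower} proves the lower bounds and the main theorem, and Section~\ref{conclusion} concludes.

\textbf{Notation.} The norm $\norm\cdot$ is Euclidean, and $B^\dagger$ is the pseudoinverse of $B$. A maximum of norms over an empty set is zero. Positive constants $c,C,C_1,\dots$ depend only on the data $(A,B,\phi,\mathcal P,\gamma)$ of Assumption~\ref{a:class}. They never depend on the network, $T$, $\delta$ or the initial states. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem Formulation}\label{problem}

Consider $N$ agents and a reference model,
\begin{align}
x_i(t+1)&=Ax_i(t)+Bf_i(u_i(t),x_i(t))+w_i(t),&&\norm{u_i(t)}_\infty\le\bar u_i,\label{agent}\\
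x_0(t+1)&=Ax_0(t)+Br(t),&&\norm{r(t)}\le1,\label{ref}
\end{align}
with $x_i\in\R^n$, $u_i\in\R^p$ and $\norm{w_i(t)}\le\delta\le1/2$. The signal $r$ collects the action of the policy and the known matched terms of the simulator. Since the policy and its set-point may vary in time, $r$ is arbitrary. We write $z_i=(u_i,x_i)$ and $R_i=1+\norm{x_i(0)}$.

\begin{assumption}\label{a:class}
The matrix $A$ is Schur, and $B$ has full column rank. Each $f_i$ is an unknown member of the known class $\F$ of maps
\[
f(u,x)=\Lambda u+\Theta\phi(x)+g(x),\qquad[\Lambda\ \ \Theta]\in\mathcal P\subset\R^{p\times d}.
\]
Here $\phi:\R^n\to\R^{d-p}$ is globally Lipschitz, and $\mathcal P$ is a nonempty compact convex set on which $\Lambda$ is invertible. The map $g$ is any $\gamma$-Lipschitz map with $\norm{g(x)}\le\gamma$, where $\gamma\ge0$.
\end{assumption}

This is a sampled counterpart of the matching conditions in~\cite{source}. The agents may be open-loop unstable, since $\phi$ may contain $x$. The class $\F$ is convex, and it is compact under locally uniform convergence. Its members have a common Lipschitz constant $L$.

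The graph is directed, may contain cycles, and may change in every period. Fix $T\in\{1,2,\dots,\infty\}$. A link is \textit{established} at time $t$ if it is present at all times from $\max(0,t-T+1)$ to $t$. The next assumption is a rooted form of $T$-interval connectivity~\cite{kuhn}.

\begin{assumption}\label{a:graph}
At every time, the established links contain a spanning tree rooted at agent $1$, the leader.
\end{assumption}

\begin{assumption}\label{a:info}
Each agent knows $t$, $T$, $\delta$, its own state and its own limit $\bar u_i$. Only the leader sees $r(t)$. Over each incoming link $(j,i)$, agent $i$ sees $z_j(t)$ with error at most $\delta$. These observations form one stream for as long as the link lasts, and the stream carries no name. In each period the agents act in an exogenous order in which every follower comes after at least one established in-neighbor. An agent sees the current actions of earlier in-neighbors before it acts, and the other actions afterwards.
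\end{assumption}

Such an order arises if each follower acts as soon as an established in-neighbor has acted. This is the instantaneous propagation of actions that~\cite{source} uses along an acyclic graph. A \textit{protocol} consists of deterministic maps from observation histories to actions, one for the leader and one for the followers. It need not be continuous or have finite memory.

\begin{definition}
Fix a common actuator limit $\bar u$. The \textit{optimal ultimate error} is
\[
E_T(\delta)=\inf_{\text{protocols}}\ \sup\ \limsup_{t\to\infty}\ \max_i\norm{x_i(t)-x_0(t)}.
\]
The supremum is over all $N$, all initial states in the unit ball, and all dynamics, references, graphs, orders and noises allowed above.
\end{definition}

Fix $\lambda\in(0,1)$ and a norm $|\cdot|$ on $\R^n$ with $|Ax|\le\lambda|x|$. Subtracting \eqref{ref} from \eqref{agent} gives
\begin{equation}\label{error}
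\norm{x_i(t)-x_0(t)}\le C\Big(\delta+\lambda^t\norm{x_i(0)-x_0(0)}+\sum_{s<t}\lambda^{t-s}\norm{f_i(z_i(s))-r(s)}\Big).
\end{equation}

\begin{example}
Take a chain of scalar agents whose gains $\Lambda_i$ alternate between $1$ and $2$, and let $u_i=k_iu_{i-1}$. The ideal edge gains $\Lambda_{i-1}/\Lambda_i$ are $1/2$ and $2$. If each $k_i$ has moved halfway from $1$ to its ideal value, the gains are $3/4$ and $3/2$, and the action grows by a factor $9/8$ every two agents. If instead $k_i=\hat\Lambda_{i-1}/\hat\Lambda_i$, with one estimate for each agent, the product telescopes even when the estimates are poor. An agent and its observers should therefore make the \textit{same} estimation error, although their data differ.
\end{example}

\section{A Reproducible Adaptive Law for a Single Agent}\label{single}

In this section we consider one agent with dynamics $f_i$ and drop the index from its signals. For a parameter $\rho>d$, let
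\[
\zeta_t=(u(t),\phi(x(t))),\qquad K_t=\operatorname{conv}\{0,\pm\zeta_s:s<t\},\qquad\nu_t=\operatorname{dist}(\zeta_t,\rho K_t).
\]
Any matrix $\tilde\theta$ satisfies $\norm{\tilde\theta\zeta_t}\le\rho\max_{s<t}\norm{\tilde\theta\zeta_s}+\norm{\tilde\theta}\nu_t$. With $D=\operatorname{diam}\mathcal P$, every $f\in\F$ therefore satisfies
\begin{equation}\label{extrap}
\norm{(f-f_i)(z(t))}\le\rho\max_{s<t}\norm{(f-f_i)(z(s))}+D\nu_t+2\gamma(\rho+1).
\end{equation}

\begin{lemma}\label{l:count}
For $0<\eta\le R$, the number of times $t$ with $\norm{\zeta_t}\le R$ and $\nu_t>\eta$ is at most $d\log(\rho R/\eta)/\log(\rho/d)$.
\end{lemma}

\begin{proof}
Maintain a basis of $\R^d$, initially the standard basis scaled by $\eta/\rho$. At each such time, expand $\zeta_t$ in this basis. Suppose that all coefficients have modulus at most $\rho/d$. Then the basis vectors that are earlier regressors contribute a point of $\rho K_t$, and the others contribute a vector of norm at most $\eta$. This contradicts $\nu_t>\eta$. Hence replacing a suitable basis vector by $\zeta_t$ multiplies the absolute determinant by more than $\rho/d$. The absolute determinant starts at $(\eta/\rho)^d$ and never exceeds $R^d$.
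\end{proof}

\begin{lemma}\label{l:bounded}
For every $c_0>0$ there are $\rho>d$ and $C'$ with the following property. If, for some $c_1\ge0$ and all $t<t_1$,
\[
\norm{u(t)}\le c_0(1+\norm{x(t)}),\qquad\norm{f_i(z(t))}\le c_1+c_0\nu_t,
\]
then $\norm{x(t)}\le C'(R_i+c_1)$ for all $t\le t_1$.
\end{lemma}

\begin{proof}
There is $G\ge2$, independent of $\rho$ and $c_1$, such that for $t<t_1$,
\[
\max(|x(t+1)|,\norm{\zeta_t})\le G\max(1,|x(t)|),\qquad|x(t+1)|\le\lambda|x(t)|+G(1+c_1+\nu_t).
\]
Put $\mu=(1-\lambda)/(2G)$ and $a=\max(|x(0)|,(1+c_1)/\mu)$. If $|x(t)|\ge a$ and $\nu_t\le\mu a$, then $|x(t+1)|\le|x(t)|$. Choose $\rho$ so large that
\[
d\log(\rho G^{d+2}/\mu)/\log(\rho/d)<d+1.
\]

Suppose that $t_2\le t_1$ is the first time with $|x(t_2)|>G^{d+1}a$. Let $t_0<t_2$ be the last time with $|x(t_0)|\le a$. Then $|x(t_0+1)|\le Ga$, and $\norm{\zeta_t}\le G^{d+2}a$ for $t_0<t<t_2$. By Lemma~\ref{l:count}, at most $d$ of these times have $\nu_t>\mu a$. Each of them multiplies $|x|$ by at most $G$, and the others do not increase it. Thus $|x(t_2)|\le G^{d+1}a$, a contradiction.
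\end{proof}

The \textit{record} of the agent at time $t$ is $H=(z(s),y(s))_{s<t}$, where $y(s)=B^\dagger(x(s+1)-Ax(s))$. Define the misfit
\[
\ell_H(f)=\max_{s<t}\norm{f(z(s))-y(s)}.
\]
Then $\ell_H(f_i)\le\delta':=\norm{B^\dagger}\delta$. We propose the predictor
\begin{equation}\label{steiner}
P_H(z)=p\,\mathbb E[\omega\,h(\omega)],\qquad h(\omega)=\max_{f\in\F}\big\{\omega^\top f(z)-\rho\,\ell_H(f)\big\},
\end{equation}
where $\omega$ is uniform on the unit sphere of $\R^p$. The same formula defines $P_H$ for any finite list $H$ of pairs.

\begin{lemma}\label{l:predictor}
The predictor has the following properties.
\begin{enumerate}
\item[(a)] If $z'$ and every entry of $H'$ are within $\epsilon$ of $z$ and of the corresponding entry of $H$, then $\norm{P_H(z)-P_{H'}(z')}\le p(L+\rho L+\rho)\epsilon$.
\item[(b)] For all $x$ and $\norm q\le1$, the equation $P_H(u,x)=q$ has a solution. Every solution satisfies $\norm u\le C(1+\norm x)$, with $C$ independent of $\rho$.
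\item[(c)] For the agent's own record, $\norm{P_H(z(t))-f_i(z(t))}\le p\rho\delta'+e_i(t)$, where
\[
e_i(t)=p\max_{f\in\F}\Big\{\norm{(f-f_i)(z(t))}-\rho\max_{s<t}\norm{(f-f_i)(z(s))}\Big\}\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $f$, the value $f(z)$ changes by at most $L\epsilon$, and $\ell_H(f)$ changes by at most $(L+1)\epsilon$. Hence $h$ changes by at most $(L+\rho L+\rho)\epsilon$ on the sphere.

(b) The function $h$ is convex and Lipschitz on $\R^p$. Wherever it is differentiable, its gradient is $f(z)$ for a maximizing $f$. By the divergence theorem, $P_H(z)$ is the average of $\nabla h$ over the unit ball. It therefore lies in the compact convex set $\{f(z):f\in\F\}$.

Fix $f_0\in\F$. For $\beta\in[0,1]$, every solution of
\[
(1-\beta)P_H(u,x)+\beta f_0(u,x)=q
\]
solves $f(u,x)=q$ for some $f\in\F$. Since $\Lambda^{-1}$ is bounded on $\mathcal P$, it satisfies the stated bound. The homotopy is continuous by (a), and at $\beta=1$ the map is an affine bijection. Its Brouwer degree on a large ball is therefore $\pm1$, so a solution exists at $\beta=0$.

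(c) Taking $f=f_i$ gives $h(\omega)-\omega^\top f_i(z(t))\ge-\rho\delta'$. Since $\ell_H(f)\ge\max_{s<t}\norm{(f-f_i)(z(s))}-\delta'$, the same difference is at most $e_i(t)/p+\rho\delta'$. The claim follows from $p\,\mathbb E[\omega\omega^\top]=I$.
\end{proof}

The constant in (a) does not depend on the length of the record or on its excitation. Given a target $q(t)$, the control law is to apply a solution of
\begin{equation}\label{law}
P_H(u(t),x(t))=q(t).
\end{equation}

\begin{proposition}\label{p:single}
Let Assumption~\ref{a:class} hold. There are constants $\rho$ and $C$ such that, for any targets with $\norm{q(t)}\le1$, the law \eqref{law} gives
\[
\norm{z(t)}\le CR_i,\qquad\norm{f_i(z(t))-q(t)}\le C\delta+e_i(t).
\]
In particular, it respects any limit $\bar u_i\ge CR_i$. The sequence $e_i$ is bounded by $CR_i$ and exceeds any $\eta>0$ at most $(1+CR_i/\eta)^{n+p}$ times. If $\gamma=0$, then $\sum_te_i(t)\le CR_i$.
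\end{proposition}

\begin{proof}
By \eqref{extrap}, $e_i(t)\le pD\nu_t+2p\gamma(\rho+1)$. Parts (b) and (c) of Lemma~\ref{l:predictor} then give the hypotheses of Lemma~\ref{l:bounded}, with $c_0$ independent of $\rho$. Fix $\rho$ as in that lemma. This proves both displayed bounds. It also bounds $e_i$, because $\nu_t\le\norm{\zeta_t}\le CR_i$.

Since $\rho\ge1$, we have $e_i(t)\le2pL\norm{z(t)-z(s)}$ for every $s<t$. The points $z(t)$ with $e_i(t)>\eta$ are thus $\eta/(2pL)$-separated in a ball of radius $CR_i$, which gives the count. If $\gamma=0$, then $e_i(t)\le pD\nu_t$. Integrating the bound of Lemma~\ref{l:count} over $0<\eta\le R=CR_i$ gives $\sum_t\nu_t\le CR_i$, with a larger $C$.
\end{proof}

Some condition relating $\bar u_i$ to $R_i$ is needed, since an exponentially unstable agent with bounded input escapes from large initial states.

\section{Distributed Synchronization over Persistent Links}\label{fixed}

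Let $T=\infty$. A follower then has a copy of the entire record of each established in-neighbor $j$, with error at most $C\delta$ in every entry. By Lemma~\ref{l:predictor}(a), it can compute $P_{H_j}(z_j(t))$ with error at most $C_1\delta$.

Put $\Delta=3C_1\delta$. The leader obtains its target by rounding each coordinate of $r(t)$ toward zero to a multiple of $\Delta$. A follower picks an established in-neighbor that has acted, computes that neighbor's prediction, and takes the nearest point of $\Delta\mathbb Z^p$ as its target. Rounding is omitted if $\delta=0$. Every agent then applies \eqref{law}.

\begin{theorem}\label{t:fixed}
Let Assumptions~\ref{a:class}--\ref{a:info} hold with $T=\infty$, and let $\bar u_i\ge CR_i$ for all $i$. Under this protocol, every agent satisfies $\norm{z_i(t)}\le CR_i$ and
\[
\norm{x_i(t)-x_0(t)}\le C\Big(\delta+\lambda^t\norm{x_i(0)-x_0(0)}+\sum_{s<t}\lambda^{t-s}e_i(s)\Big),
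\]
with $e_i$ as in Proposition~\ref{p:single}. In particular, the ultimate error is at most $C\delta$.
\end{theorem}

\begin{proof}
Let $q(t)$ be the leader's target, so that $\norm{q(t)}\le1$ and $\norm{q(t)-r(t)}\le\sqrt p\,\Delta$. We show by induction on time, and on the order of action within a period, that every agent has this target.

If agent $j$ has had the leader's targets up to time $t$, its solution of \eqref{law} is admissible by Proposition~\ref{p:single}. Hence $P_{H_j}(z_j(t))=q(t)$. A follower of $j$ computes this value with error at most $\Delta/3$ and recovers $q(t)$ exactly.

Proposition~\ref{p:single} now applies to every agent with the same targets, and \eqref{error} gives the bound. Finally, $e_i(t)\to0$.
\end{proof}

A follower thus recovers what its neighbor intended to do, even while the neighbor is failing to do it. Learning errors are never passed on.

\begin{remark}
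If $\delta$ is unknown, replace rounding by projection onto the unit ball. Each hop then changes the target by at most $C_1\delta$. The theorem holds with $N\delta$ in place of $\delta$, and the bounds on $z_i$ and $e_i$ are unchanged.
\end{remark}

\section{Switching Graphs and Input Magnitude Saturation}\label{switching}

For finite $T$, a follower may have seen only the last $T$ periods of its neighbor. The neighbor must then describe its own dynamics through its actions.

\begin{theorem}\label{t:switch}
Let Assumptions~\ref{a:class}--\ref{a:info} hold with $T<\infty$, $\delta>0$ and all $\bar u_j\ge1$. There are constants $R_*$ and $C$ with the following property. Let $M\ge1$ be an integer. Suppose that $\mathcal N\subset\F$ has at most $M^{p(T-1)}$ elements and approximates every member of $\F$ within $\eta$ on the ball $\norm z\le R_*$. Then there is a protocol under which each agent with $\bar u_i\ge CR_i$ satisfies
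\[
\sup_t\norm{z_i(t)}\le CR_i,\qquad\limsup_{t\to\infty}\norm{x_i(t)-x_0(t)}\le C\Big(M\delta+\frac\eta M\Big).
\]
This holds whatever the initial states of the other agents are.
\end{theorem}

\begin{proof}
Put
\[
\Delta=(9+12\sqrt p\,L)M\delta+4\eta/M,\qquad J=\lfloor1/\Delta\rfloor,
\]
and assume first that $\Delta\le1$. Name the elements of $\mathcal N$ by distinct words of length $T-1$ with letters in $\{0,\dots,M-1\}^p$. The protocol has four steps.

\begin{enumerate}
\item \textit{Target.} The leader rounds the coordinates of $r(t)/\Delta$ toward zero and obtains $k(t)\in\{-J,\dots,J\}^p$. Followers decode $k(t)$ as described below. The target is $q(t)=\Delta k(t)$.

\item \textit{Estimate.} Each agent holds an estimate $\hat f\in\F$. If $\norm{\hat f(z(t))-y(t)}>4\delta'$, it replaces $\hat f$ for the next period by a minimizer of its misfit. Otherwise it keeps $\hat f$.

\item \textit{Published model.} The agent selects $\bar f\in\mathcal N$ within $\eta$ of $\hat f$ on the ball, and changes it only when $\hat f$ changes. Let $\sigma(t)$ be the letter in position $t\bmod(T-1)$ of the name of $\bar f$. For $T=1$, let $\sigma(t)=0$.

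\item \textit{Action.} The agent solves $\hat f(u^\circ,x(t))=q(t)$ and clips the coordinates of $u^\circ$ at $\pm(\bar u_i-1)$. It then moves to a nearest point $u=3\delta a$, with $a\in\mathbb Z^p$, that satisfies one of the coordinatewise congruences
\begin{align*}
\text{short form:}\quad a&\equiv2(k(t)+\sigma(t))&&\pmod{2M},\\
\text{long form:}\quad a&\equiv1+2\sigma(t)+2M(k(t)+J)&&\pmod{2M(2J+1)}.
\end{align*}
It uses the short form if $t\ge T-1$, the model $\bar f$ has been the same at times $t-T+1,\dots,t$, and the short-form action passes the test
\begin{equation}\label{test}
\norm{\bar f(u,x(t))-q(t)}\le M\Delta/4.
\end{equation}
Otherwise it uses the long form.
\end{enumerate}

The short form moves each coordinate by at most $3M\delta$. The long form moves it by at most $3M(2J+1)\delta\le9M\delta/\Delta\le1$. Both actions are therefore admissible.

\textit{Decoding.} We show by induction on time and on the order of action that every agent obtains $k(t)$ exactly. A follower takes an established in-neighbor that has acted. Since the noise is at most $\delta$, it recovers each observed integer vector $a$. The parity of $a$ gives the form, and a long form gives $k(t)$ directly.

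Suppose that the current form is short. The follower has seen the actions at times $s=t-T+1,\dots,t-1$, and it knows each $k(s)$ by induction, possibly through other links. It recovers $\sigma(s)$ from either form. These $T-1$ letters give the name of $\bar f$, hence $\sigma(t)$, and hence $k(t)$ modulo $M$. By \eqref{test}, evaluating $\bar f$ at the observed state and action locates $\Delta k(t)$ within $M\Delta/4+L\delta<M\Delta/2$. This determines $k(t)$. The argument does not require the sender to be unsaturated or bounded.

\textit{Boundedness.} The estimate always has misfit at most $4\delta'$, so it differs from $f_i$ by at most $5\delta'$ on the record. As long as clipping is inactive, $\norm{u(t)}\le C(1+\norm{x(t)})$ and $\norm{\hat f(z(t))}\le1+\sqrt p\,L$. By \eqref{extrap}, the hypotheses of Lemma~\ref{l:bounded} hold with $c_0$ independent of $\rho$. By induction on time, if $\bar u_i\ge CR_i$ with $C$ large enough, clipping never occurs and $\norm{z(t)}\le CR_i$.

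\textit{Convergence.} Suppose that times $s<t$ both trigger a change of estimate. The estimate used at time $t$ was fitted to a record containing $s$. It differs from $f_i$ by at most $2\delta'$ at $z(s)$ and by more than $3\delta'$ at $z(t)$. Hence $\norm{z(t)-z(s)}>\delta'/(2L)$, and there are only finitely many changes.

After the last change, $\norm{(\hat f-f_i)(z(t))}\le5\delta'$, so $\norm{f_i(z(t))}\le C$. The state therefore enters a ball whose radius does not depend on $R_i$. Choose $R_*$ so that $\norm{(u,x)}\le R_*$ whenever $x$ lies in this ball and $\norm{u-u^\circ}\le\sqrt p$. From then on, the left side of \eqref{test} is at most
\[
\eta+3\sqrt p\,LM\delta\le M\Delta/4.
\]
The agent thus uses the short form at all large times, and
\[
\norm{f_i(z(t))-r(t)}\le5\delta'+3\sqrt p\,LM\delta+\sqrt p\,\Delta\le C\Delta.
\]
The claim follows from \eqref{error}.

If $\Delta>1$, let every agent take $q=0$, update $\hat f$ as in step 2, and apply the clipped $u^\circ$. The boundedness and convergence arguments give an ultimate error of at most $C\le C\Delta$.
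\end{proof}

If $\F$ has one element, the choice $\eta=0$ and $M=1$ gives error $C\delta$ for every $T$. Neither switching alone nor heterogeneity alone costs more than a constant factor. The next section shows that their combination does.

\section{Lower Bounds and Optimal Accuracy}\label{lower}

The idea is to give each of many plants a reference that it follows with nearly the same actions as the others. A new observer must then distinguish the references by small deviations of those actions.

Fix $f_0(u,x)=\Lambda_0u+\Theta_0\phi(x)$ in $\F$ and a sequence $\bar r(0),\dots,\bar r(m-1)$, with $\bar r(s)=0$ for $s<0$. Let $\bar\xi$ be the response of \eqref{ref} to $\bar r$ from $\bar\xi(0)=0$, and put
\[
U(s,x)=\Lambda_0^{-1}\big(\bar r(s)-\Theta_0\phi(x)\big).
\]
For $f\in\F$, set $\xi^f(s)=0$ for $s\le0$, and define
\[
r^f(s)=f\big(U(s,\xi^f(s)),\xi^f(s)\big),\qquad\xi^f(s+1)=A\xi^f(s)+Br^f(s),
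\]
where the second equation is used for $0\le s<m$. A finite set $\mathcal J\subset\F$ is a \textit{test family} if every $f\in\mathcal J$ has $r^f(s)=0$ for $s<0$ and $\norm{r^f(s)}\le1$ for all $s<m$.

\begin{lemma}\label{l:test}
Let $T<\infty$, $\delta>0$ and $\epsilon>E_T(\delta)$, and let $\mathcal J$ be a test family. Each $f\in\mathcal J$ has a disturbance-free trajectory $z^f=(u^f,x^f)$ of \eqref{agent}, and there are maps $\Psi_s$ independent of $f$, such that for $-T<s<m$,
\begin{equation}\label{three}
\begin{gathered}
\norm{x^f(s)-\xi^f(s)}\le2\epsilon,\qquad\norm{u^f(s)-U(s,x^f(s))}\le C\epsilon,\\
\norm{\Psi_s(\tau^f_s)-\xi^f(s+1)}\le2\epsilon.
\end{gathered}
\end{equation}
Here the \textit{transcript} $\tau^f_s$ is $z^f(1-T),\dots,z^f(s)$ with all coordinates rounded to multiples of $\delta/\sqrt{n+p}$.
\end{lemma}

\begin{proof}
Fix a protocol whose guarantee is below $\epsilon$. Form a network with a leader, one relay with dynamics $f$ for each $f\in\mathcal J$, and one further agent, the probe. They act in this order and start at zero. The leader and the probe have dynamics $f_0$. The leader watches nobody, the relays watch only the leader, and the probe normally watches the leader. There are no disturbances. Observations are exact, except that the probe sees relays rounded as above.

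A \textit{test of $f$}, with time $s$ measured from a chosen instant, proceeds as follows. First $r=0$ for at least $T$ periods. This rest does not depend on $f$, and it is long enough that the free response of the reference model stays below $\epsilon$ from $s=1-T$ on. Then $r=r^f(s)$ for $0\le s<m$, and $r=0$ for $T$ further periods. The probe watches relay $f$ for $-T<s<m+T$ and loses the leader for $0\le s<m$. Assumption~\ref{a:graph} holds throughout.

Suppose that after every finite sequence of tests, some further test made an error exceed $\epsilon$. Concatenating these tests would violate the guarantee. So there is a finite sequence after which no test does. Let $z^f$ be the trajectory of relay $f$ when it is tested next.

Both that relay and the probe stay within $2\epsilon$ of $\xi^f(s)$ for $-T<s\le m$. Since links carry no names, the probe's state at time $s+1$ depends on $f$ only through $\tau^f_s$. This defines $\Psi_s$.

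Finally, $f(z^f(s))=B^\dagger(x^f(s+1)-Ax^f(s))$ is within $C\epsilon$ of $r^f(s)$. By Lipschitz continuity, so is $f(U(s,x^f(s)),x^f(s))$. The difference of these two vectors is $\Lambda(u^f(s)-U(s,x^f(s)))$, which gives the remaining bound.
\end{proof}

The disturbance alone forces $E_T(\delta)\ge\delta$, since its sign can be chosen in each period. Thus $M:=\epsilon/\delta>1$ in Lemma~\ref{l:test}. Call a step $s$ \textit{predictable} if, within $\mathcal J$, the transcript $\tau^f_s$ determines $(f-f_0)(z^f(s))$ up to $C\delta$.

\begin{lemma}\label{l:transcripts}
If all but $k$ steps are predictable, there are at most $(CM)^{p(T+m)+n(k+1)}$ distinct transcripts $\tau^f_{m-1}$.
\end{lemma}

\begin{proof}
By \eqref{three}, the first rounded state has at most $(CM)^n$ values. Given a rounded state, the rounded action has at most $(CM)^p$ values. After a predictable step, the transcript determines the next state up to $C\delta$, which leaves at most $C$ rounded values. After any other step, it determines the next state up to $4\epsilon$ through $\Psi_s$, which leaves at most $(CM)^n$ values. Multiply these bounds over the $T-1+m$ steps.
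\end{proof}

We can now state the main result. Call $\phi$ \textit{excitable} if, for some finite sequence with $\norm{\bar r(s)}\le1/2$, the vectors $(\bar r(s),\phi(\bar\xi(s)))$, $0\le s<m$, span $\R^d$.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:class}--\ref{a:info} hold, let $0<\delta\le1/2$, and let the actuator limit satisfy $\bar u\ge C$.
\begin{enumerate}
\item[(i)] We have $\delta\le E_\infty(\delta)\le C\delta$.
\item[(ii)] If $\gamma>0$ and $(A,B)$ is controllable, then for $2\le T<\infty$,
\[
E_T(\delta)\asymp\delta+\sqrt\delta\,\big[T\log(2+\delta^{-1}T^{-1/n})\big]^{-1/(2n)}.
\]
\item[(iii)] Suppose that $\gamma=0$, that $\mathcal P$ has nonempty interior, and that $\phi$ is excitable with $\phi(0)=0$. Then there is a constant $\kappa$ such that for $1\le T<\infty$,
\[
c\,\delta^{\alpha(T+\kappa)}\le E_T(\delta)\le C\delta^{\alpha(T)},\qquad\alpha(T)=1-\frac d{T-1+2d}.
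\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{t:fixed} and $E_T(\delta)\ge\delta$. For (ii), put
\[
Y=\delta^{-1}T^{-1/n},\qquad M_*=1+\sqrt Y\,[\log(2+Y)]^{-1/(2n)}.
\]
The claim is that $E_T(\delta)\asymp M_*\delta$.

\textit{Upper bound in (ii).} For $\eta\le1$, uniformly bounded and uniformly Lipschitz maps on a ball of $\R^n$ have an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-n})$ elements~\cite{kt}. A net of $\mathcal P$ changes only the constant, and a single element is a $C$-net. For $T,M\ge2$, Theorem~\ref{t:switch} therefore applies with $\eta=C(T\log M)^{-1/n}$. Take $M=\lceil M_*\rceil\ge2$. Then $\log M\ge c\log(2+Y)$, so $\eta\le CM_*^2\delta$. The error is at most $CM_*\delta$.

\textit{Lower bound in (ii).} Let $\epsilon>E_T(\delta)$ and $M=\epsilon/\delta$. Let $b\ge2$ be the least integer with $m:=b^n\ge1+T\log(2M)$.

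We first construct a reference that visits a new region in every period. By Heymann's lemma~\cite{heymann} and pole placement, there are a matrix $F$ and a vector $v$ such that $A+BF$ is nilpotent and $(A+BF,Bv)$ is controllable. Put $\bar r(s)=F\bar\xi(s)+v\,\psi(s)$, where $\psi$ is scalar and vanishes for $s<0$. Then $\bar\xi(s)$ is a fixed invertible linear image of $(\psi(s-1),\dots,\psi(s-n))$.

A de Bruijn sequence is a cyclic word in which every word of length $n$ over a given alphabet occurs exactly once~\cite{debruijn}. Let $\psi$ follow such a sequence over $\{0,c/b,\dots,c(b-1)/b\}$, starting just after its block of $n$ zeros. For small $c$, we have $\norm{\bar r(s)}\le1/2$. The points $\bar\xi(0)=0,\dots,\bar\xi(m-1)$ are $a$-separated for some $a\le1$ with
\begin{equation}\label{sep}
a\asymp1/b\asymp(T\log(2M))^{-1/n}.
\end{equation}

We claim that $a\le CM\epsilon$. This is immediate if $\epsilon>a/16$, so assume $\epsilon\le a/16$. Let $\chi(y)=\min\{1,\max\{0,2-4\norm y\}\}$. Let $\mathcal J$ consist of the maps
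\[
f(u,x)=f_0(u,x)+\sum_{s=1}^{m-1}\beta_s\,\chi\Big(\frac{x-\bar\xi(s)}a\Big),\qquad\beta_s\in C_2\epsilon\,\mathbb Z^p,\quad\norm{\beta_s}\le ca,
\]
where $C_2=5\norm{B^\dagger}(1+\norm A)$. Set $\beta_s=0$ for $s\le0$.

The bumps have disjoint interiors, so $\mathcal J\subset\F$ for small $c$. Since $A$ is Schur, a further reduction of $c$, independent of $m$, gives by induction on $s$
\[
\norm{\xi^f(s)-\bar\xi(s)}\le a/8,\qquad r^f(s)=\bar r(s)+\beta_s,\qquad\norm{r^f(s)}\le1.
\]
Thus $\mathcal J$ is a test family. By \eqref{three}, $x^f(s)$ is within $a/4$ of $\bar\xi(s)$, or of the origin if $s\le0$. Hence $(f-f_0)(z^f(s))=\beta_s$.

Suppose that $f$ and $f'$ have the same transcript up to time $s\ge1$. By \eqref{three}, $\xi^f$ and $\xi^{f'}$ differ by at most $4\epsilon$ at times $s$ and $s+1$. Therefore
\[
\norm{\beta_s-\beta'_s}=\norm{r^f(s)-r^{f'}(s)}<C_2\epsilon,
\]
and $\beta_s=\beta'_s$. Every step is thus predictable, and the complete transcript determines $f$. Lemma~\ref{l:transcripts} gives
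\[
(ca/\epsilon)^{p(m-1)}\le|\mathcal J|\le(CM)^{p(T+m)+n}.
\]
The ratio of the two exponents is at most
\[
1+\frac{T+n+1}{m-1}\le1+\frac{n+2}{\log(2M)}.
\]
Hence $a/\epsilon\le CM$, as claimed.

By \eqref{sep}, $M^2[\log(2M)]^{1/n}\ge cY$. If $M\le2+Y$, then $\log(2M)\le2\log(2+Y)$, and together with $M>1$ this gives $M\ge cM_*$. If $M>2+Y$, the same conclusion is immediate. Let $\epsilon$ decrease to $E_T(\delta)$.

\textit{Upper bound in (iii).} Since $\mathcal P$ is a bounded subset of $\R^{pd}$, Theorem~\ref{t:switch} applies with $\eta=CM^{-(T-1)/d}$. For $M=\lceil\delta^{-d/(T-1+2d)}\rceil$, both $M\delta$ and $\eta/M$ are at most $C\delta^{\alpha(T)}$.

\textit{Lower bound in (iii).} Again let $\epsilon>E_T(\delta)$ and $M=\epsilon/\delta$. Take $\theta_0=[\Lambda_0\ \Theta_0]$ in the interior of $\mathcal P$, and take $\bar r$ from the definition of excitability. Its length $m$ is now a constant. Let $\mathcal J$ consist of the plants whose parameters $\theta$ lie on a grid of mesh $C_3\epsilon$ through $\theta_0$, within distance $c/M$ of $\theta_0$.

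Write $\zeta^f(s)=(U(s,\xi^f(s)),\phi(\xi^f(s)))$. For $f=f_0$, these vectors span $\R^d$. For small $c$, continuity shows that $\mathcal J\subset\F$, that $\norm{r^f(s)}\le1$, and that the $d$th singular value of $[\zeta^f(0)\cdots\zeta^f(m-1)]$ is bounded below by a constant. Since $\phi(0)=0$, $\mathcal J$ is a test family.

If $f$ and $f'$ have the same complete transcript, then $\norm{\xi^f(s)-\xi^{f'}(s)}\le4\epsilon$ for $s\le m$. Both $r^f-r^{f'}$ and $\zeta^f-\zeta^{f'}$ are then bounded by $C\epsilon$. Since $r^f=\theta\zeta^f$, this gives $\norm{(\theta-\theta')\zeta^f(s)}\le C\epsilon$, and so $\norm{\theta-\theta'}\le C\epsilon$. For large $C_3$, it follows that $f=f'$.

For $s<0$, \eqref{three} and $\phi(0)=0$ give $\norm{(u^f(s),\phi(x^f(s)))}\le C\epsilon$. Hence $\norm{(f-f_0)(z^f(s))}\le C\epsilon/M=C\delta$, and these steps are predictable. With $\kappa=(n+1)(m+1)$, Lemma~\ref{l:transcripts} gives
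\[
\big(c/(M\epsilon)\big)^{pd}\le|\mathcal J|\le(CM)^{p(T-1+\kappa)}.
\]
Thus $1/\epsilon\le(C\epsilon/\delta)^{1+(T-1+\kappa)/d}$, which implies $\epsilon\ge c\,\delta^{\alpha(T+\kappa)}$.
\end{proof}

In particular, an error proportional to $\delta$ is achievable exactly when $T$ is at least of order $\delta^{-n}$ in case (ii), and at least of order $\log(1/\delta)$ in case (iii).

\begin{remark}
The proofs of the lower bounds use neither the actuator limits nor an agent's ignorance of its own dynamics. They remain valid if every agent knows $f_i$ exactly and has unlimited input. The loss comes from interpreting the action of an unfamiliar neighbor.
\end{remark}

\section{Conclusions}\label{conclusion}

For sampled agents with matched uncertainty and sufficient actuator authority, reality gaps need not accumulate across a network. With a persistent spanning tree, every agent can satisfy the bounds of a single adaptive agent, regardless of cycles or size. With changing unlabeled neighbors, the error can still be independent of the network, but it is no longer proportional to the noise. Under the hypotheses of Theorem~\ref{t:main}, we found its exact order for Lipschitz uncertainty, and its exponent up to a bounded shift in $T$ for parametric uncertainty.

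The protocols store their records and optimize over $\F$, and we make no claim of computational efficiency. The exact shift in part (iii) and the logarithmic factor in part (ii) for $T=1$ remain open, as do the corresponding questions for stochastic noise and for delayed actions.

\end{document}
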